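\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Oracle Complexity of Non-Convex Optimization with Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study global minimization of $g+\mu d$ over the simplex, where $d$ is the negative entropy and $g$ is an arbitrary function whose gradient is $L$-Lipschitz in the $\ell_1$ geometry. For $\mu\ge L$ the sum is convex and gradient methods apply. We determine the complexity of the non-convex case. For all $\mu\le L/2$ and all accuracies $\e\le cL$, the number of first-order oracle calls needed by the best randomized method, in the worst case over all dimensions, is
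$$(1+\mu/\e)^{\Theta(L^2/\mu^2)}.$$
We also find the leading constant: as $\e\to0$, the exponent of $1/\e$ is $(\frac12+o(1))L^2/\mu^2$, where $o(1)$ vanishes as $L/\mu$ grows. The lower bounds are unconditional. As an application, we show that clustering by the electoral model has dimension-free complexity for every positive weight of the entropy term, while lowering the weight of its Euclidean term below the convexity threshold makes the complexity exponential in the dimension.
\end{abstract}

\section{Introduction}

This paper is about finding the global minimum of a smooth non-convex function plus an entropy term. Our starting point is the work of Stonyakin et al.\ \cite{source}, who apply gradient methods with an inexact model to Nesterov's electoral model of clustering \cite{nes20}. Their aim is to admit a general non-convex function $g$ in that model. They achieve it by requiring the regularization parameters to be at least the Lipschitz constant $L$ of $\nabla g$, which makes the whole objective convex. This leaves out every problem in which several local minima compete.

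We ask what global minimization costs when the regularization is weaker. For the squared Euclidean norm the cost becomes exponential in the dimension as soon as convexity can fail. For the entropy with weight $\mu$ we show that it stays bounded as the dimension grows, and we find its logarithm up to a constant factor. At high accuracy the problem is as hard as smooth global optimization in about $L^2/\mu^2$ variables. At accuracies $\e\ge\mu$ it takes $\exp(\Theta(L^2/(\mu\e)))$ oracle calls.

Global convergence for entropy-regularized objectives is known when $g$ is convex \cite{crw} or the regularization is large \cite{source,nes20,lm,rgk}. In particular, Lascu and Majka \cite{lm} treat a general non-convex $g$ under a condition that makes the best response map a contraction. For small regularization, the rates in \cite{rgk,cg} concern stationary points. Grid search on the simplex works for every $\mu$ and takes $n^{O(L/\e)}$ evaluations in dimension $n$; see \cite{nes03,dhe}. Approximation schemes are also known for special objectives. Those for mean-field free energies of dense Ising models and Markov random fields \cite{jkm,jkr} are exponential in a power of $1/\e$, and those for Gromov--Wasserstein problems in \cite{swwd} need a fixed ambient dimension. We know of no earlier dimension-free upper bound, and no matching lower bound, for the class of all smooth $g$.

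Our results are the following, with $\kappa=L/\mu$.
\begin{itemize}
\item[$\square$] The logarithm of the oracle complexity has order $\kappa^2\ln(1+\mu/\e)$, uniformly in $\kappa\ge2$ and $\e\le cL$ (Theorem~\ref{T:main}).
\item[$\square$] As $\e\to0$, the exponent of $1/\e$ is $\kappa^2/2+O(\kappa^{1.525})$. A simple randomized gradient method with restarts attains it (Theorems~\ref{T:const} and~\ref{T:sharp}).
\item[$\square$] Of the two conditions imposed on the electoral model in \cite{source}, the one on the entropy term can be dropped and the one on the Euclidean term cannot be relaxed (Theorem~\ref{T:elect}).
\end{itemize}

\textbf{Notation.} $S_n$ is the standard simplex in $\R^n$, with vertices $e_1,\dots,e_n$. We write $d(x)=\sum_ix_i\ln x_i$, $KL(x|y)=\sum_ix_i\ln(x_i/y_i)$, $\osc v=\max_iv_i-\min_iv_i$ and $\mathbf 1=(1,\dots,1)^T$. The entrywise product is $\odot$, and exponentials of vectors are taken entrywise. Constants in $O(\cdot)$ are absolute unless we say otherwise.

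\section{Gradient Methods for Global Minimization with Entropy}

We study the problem
\begin{equation}\label{P}
f(x)=g(x)+\mu d(x)\to\min_{x\in Q}.
\end{equation}
Here $Q=S_n$, except in Theorem~\ref{T:basic}, which allows any non-empty closed convex $Q\subseteq S_n$. Let $x_*$ be a global minimizer and $f_*=f(x_*)$. An \emph{$\e$-solution} is a point $x\in Q$ with $f(x)\le f_*+\e$.

\begin{definition}
A function $g:S_n\to\R$ is \emph{$L$-smooth} if its derivatives along segments in $S_n$ are given by a map $\nabla g:S_n\to\R^n$ with
$\|\nabla g(x)-\nabla g(y)\|_\infty\le L\|x-y\|_1$.
An \emph{oracle call} at $y\in S_n$ returns $g(y)$ and $\nabla g(y)$. A \emph{$\delta$-gradient} is a map $G$ with $\osc(G(y)-\nabla g(y))\le\delta$ for all $y$.
\end{definition}

For $L$-smooth $g$, the function $\psi(x,y)=\la\nabla g(y),x-y\ra+\mu d(x)-\mu d(y)$ is convex in $x$ and is a two-sided model of $f$:
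\begin{equation}\label{model}
|f(x)-f(y)-\psi(x,y)|=|g(x)-g(y)-\la\nabla g(y),x-y\ra|\le\tfrac L2\|x-y\|_1^2.
\end{equation}
Its minimizer over $S_n$ is the probability vector $T(y)$ proportional to $e^{-\nabla g(y)/\mu}$.

\begin{definition}
The complexity $\cN=\cN(L,\mu,\e)$ is the least $N$ with the following property. For every $n$ there is a randomized method which, for every $L$-smooth $g$ on $S_n$, makes at most $N$ oracle calls and returns an $\e$-solution with probability at least $2/3$.
\end{definition}

\begin{theorem}\label{T:main}
There are absolute constants $c,C>0$ such that, for all $\kappa=L/\mu\ge2$ and $0<\e\le cL$,
$$c\,\kappa^2\ln\Big(1+\frac\mu\e\Big)\le\ln\cN(L,\mu,\e)\le C\,\kappa^2\ln\Big(1+\frac\mu\e\Big).$$
\end{theorem}

\begin{theorem}\label{T:const}
For every $\kappa>1$,
$$\max\Big\{\frac12,\ \frac{\kappa^2}2-O(\kappa^{1.525})\Big\}\le\liminf_{\e\to0}\frac{\ln\cN}{\ln(1/\e)}\le\limsup_{\e\to0}\frac{\ln\cN}{\ln(1/\e)}\le\frac{\kappa^2}2+73\kappa.$$
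\end{theorem}

For $\kappa<1$ the gradient method converges linearly \cite{source}, so Theorem~\ref{T:const} also shows that the threshold $\mu=L$ for linear convergence is exact. Both theorems are deduced in Sect.~\ref{S:lower} from the results below.

\subsection{High Accuracy}

Algorithm~\ref{A1} minimizes the model, samples a vertex from the minimizer, and builds the next model at the average of the sampled vertices. In game theory this process is called stochastic fictitious play \cite{fk}. It is known to converge to each stable equilibrium with positive probability \cite{bh}. We bound from below the probability that it reaches the global minimum.

\begin{algorithm}
\caption{Gradient method with sampled vertices}\label{A1}
\begin{algorithmic}[1]
\REQUIRE $y_0\in S_n$, a number of steps $N$, a $\delta$-gradient $G$.
\FOR{$k=0,\dots,N$}
\STATE $x_k:=\argmin_{x\in Q}\{\la G(y_k),x\ra+\mu d(x)\}$.
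\STATE If $k<N$, draw an index $i_{k+1}$ from $x_k$ and set $y_{k+1}:=(ky_k+e_{i_{k+1}})/(k+1)$.
\ENDFOR
\ENSURE $x_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:basic}
Let $Q\subseteq S_n$ be closed and convex, $\kappa\ge1$, $N=\lceil440\kappa^2L/\e\rceil$ and $\delta\le L/\sqrt N$. Then $x_N$ is an $\e$-solution with probability at least $(eN)^{-98\kappa^2}$.
\end{theorem}

If one run succeeds with probability $\alpha$, the best of $\lceil2/\alpha\rceil$ independent runs succeeds with probability at least $2/3$. For $Q=S_n$ a step costs one oracle call and $O(n)$ operations.

The proof, in Appendix~\ref{App:basic}, compares the indices with independent draws from $x_*$. This is a short computation for quadratic $g$, because $\nabla g(y_k)$ is then unbiased. For general $g$ the bias can be as large as the fluctuations, and the comparison loses a constant factor in the exponent. The next theorem removes this loss.

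\begin{theorem}\label{T:sharp}
Let $Q=S_n$, $\delta=0$, $\kappa\ge1$, $0<\tau\le1/2$ and $K=\lceil250^2\kappa^3\rceil$. If $N>K$ and $N\ge220\kappa^2L/(\tau\e)$, then $x_N$ is an $\e$-solution with probability at least
$$c(\kappa)\,N^{-(\kappa^2/2+72\kappa)/(1-\tau)},$$
where $c(\kappa)>0$ depends only on $\kappa$.
\end{theorem}

Here the comparison uses a moving target. It ends at $x_*$ and, read backward in time, descends a smoothed version of $f$. Reversed descent paths are familiar from large deviation theory \cite{fw}. The details are in Appendix~\ref{App:sharp}.

\subsection{Low Accuracy}

The bound from Theorem~\ref{T:basic} is never below $e^{\kappa^2}$, whereas Theorem~\ref{T:main} asserts that $e^{O(\kappa)}$ calls suffice when $\e/L$ is constant. For this range we need a second method. It restricts the problem to a random face of the simplex, as is done for dense constraint satisfaction \cite{ggr,afkk}. It then uses short runs of Algorithm~\ref{A1} as importance samples (cf.\ \cite{cd}) to estimate an approximate upper bound for the objective on the whole face. This bound is nearly tight at the minimizer.

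Fix $y_0\in S_n$ and put $\pi=T(y_0)$ and $\bar g(x)=g(x)-g(y_0)-\la\nabla g(y_0),x-y_0\ra$. Then $|\bar g|\le2L$ and $\|\nabla\bar g\|_\infty\le2L$. For $q\in S_n$ and $G\in\R^n$ let
$$f_q(x)=\bar g(x)+\mu KL(x|q),\qquad X(q,G)=\frac{q\odot e^{-G/\mu}}{\la q,e^{-G/\mu}\ra}.$$
The function $f_\pi$ differs from $f$ by a constant. Minimizing $f_q$ over the face spanned by the support of $q$ is again a problem of the form \eqref{P}, with the same $L$ and $\mu$.

For an index sequence $\omega=(i_1,\dots,i_N)$, let $y_N(\omega)=\frac1N\sum_ke_{i_k}$ and $\sR_x(\omega)=\prod_kx_{i_k}$. Let $\sP(\omega)=\prod_k(x_{k-1})_{i_k}$ be its probability under Algorithm~\ref{A1}. This number is known once a run has produced $\omega$. Put $I=\kappa^2\ln(1+\mu/\e)$.

\begin{algorithm}
\caption{Subsampling and importance sampling}\label{A2}
\begin{algorithmic}[1]
\REQUIRE $s=\lceil e^{C_1\kappa}\rceil$, $N=\lceil16L/\e\rceil$, $W=e^{C_2I}$, $M=\lceil s^2W^2\rceil$.
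\STATE Draw $s$ independent indices from $\pi$. Let $\hat\pi$ be their empirical distribution and $\hat S$ the face that they span.
\STATE Make $M$ independent $N$-step runs of Algorithm~\ref{A1} for $f_{\hat\pi}$ on $\hat S$, with exact gradients and starting point $\hat\pi$. Let $\omega_1,\dots,\omega_M$ be their index sequences.
\STATE Let $w_0$ minimize, over $\mathcal X=\{x\in\hat S:s^3x\in\mathbb Z^n\}$, the function
$$\hat U(x)=\mu KL(x|\hat\pi)+2L-\frac1M\sum_{j=1}^M\min\Big\{\frac{\sR_x(\omega_j)}{\sP(\omega_j)},W\Big\}\big(2L-\bar g(y_N(\omega_j))\big).$$
\STATE For $0\le l<\lceil4\kappa^2\rceil$ set $v_l:=X(\hat\pi,\nabla\bar g(w_l))$ and $w_{l+1}:=w_l+(v_l-w_l)/(2\kappa)$.
\ENSURE $T(w_l)$, for the $l$ with the smallest $KL(w_l|v_l)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:low}
Let $\kappa\ge2$ and $1\le L/\e\le\kappa^{3/2}$. For suitable absolute constants $C_1,C_2$, Algorithm~\ref{A2} makes $e^{O(I)}$ oracle calls and returns a $4\e$-solution with probability at least $0.8$.
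\end{theorem}

The proof is in Appendix~\ref{App:low}. The theorem counts oracle calls only. Step~3 is an exhaustive search, and we claim no comparable bound on its running time.

\subsection{Lower Bounds}\label{S:lower}

\begin{theorem}\label{T:lower}
i) There are absolute constants $c,\kappa_0>0$ such that $\ln\cN\ge c\kappa^2\ln(1+\mu/\e)$ whenever $\kappa\ge\kappa_0$ and $L/\e\ge\kappa_0$.

ii) Let $r=1$ and $\kappa>1$, or let $r=p^2-1$ for an odd prime $p<\kappa-2$. Then $\cN\ge c(\kappa)(\mu/\e)^{r/2}-1$ for all $\e>0$, with $c(\kappa)>0$.
\end{theorem}

In Appendix~\ref{App:lower} we construct objectives with many well separated near-minimizers and hide a small well at one of them.

\begin{proof}[of Theorems~\ref{T:main} and~\ref{T:const}]
Put $t=L/\e\ge1$. If $4t\le\kappa^{3/2}$, the upper bound of Theorem~\ref{T:main} is Theorem~\ref{T:low} with accuracy $\e/4$. Otherwise $\kappa\le(4t)^{2/3}$ and $\mu/\e=t/\kappa\ge t^{1/3}/3$. The number $N$ in Theorem~\ref{T:basic} then satisfies $\ln(eN)=O(\ln(2t))=O(\ln(1+\mu/\e))$, and restarts give the bound.

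For $\kappa\ge\kappa_0$ the lower bound is Theorem~\ref{T:lower}(i). For $2\le\kappa<\kappa_0$ it follows, after decreasing $c$, from $\cN(L,\mu,\e)\ge\cN(2\mu,\mu,\e)$ and Theorem~\ref{T:lower}(ii) with $r=1$.

Theorem~\ref{T:sharp} with restarts bounds the upper limit in Theorem~\ref{T:const} by $1+(\kappa^2/2+72\kappa)/(1-\tau)$, and we let $\tau\to0$. The lower limit is bounded by Theorem~\ref{T:lower}(ii), since $[u-u^{0.525},u]$ contains a prime for all large $u$ \cite{bhp}. \qed
\end{proof}

\begin{remark}
Randomization is necessary for a dimension-free bound. Let $\kappa\ge6$ and run a deterministic method on $g=0$ for at most $n/2-1$ calls. Consider the polytope of vectors in $[-1,1]^n$ that are orthogonal to all query points and to the output. A vertex $a$ of this polytope has at least $n/2$ entries $\pm1$, so at least $n/4$ of these have the same sign. The method behaves identically on $g(x)=-\frac L2\la a,x\ra^2$. Its output is then worse than the uniform distribution on those coordinates by at least $L/2-\mu\ln4>L/4$.
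\end{remark}

\section{Clustering by Electoral Model}

In the form considered in \cite{source}, the electoral model of \cite{nes20} is the problem
\begin{equation}\label{E}
g(z,p)+\mu_1d(z)+\frac{\mu_2}2\|p\|_2^2\to\min_{z\in S_n,\ p\in\R^m_+}.
\end{equation}
The variable $z$ holds voting probabilities and $p$ is a party position. The gradient of $g$ is $L_g$-Lipschitz for the norm $(\|z\|_1^2+\|p\|_2^2)^{1/2}$ and its dual. Let $R$ be a known number such that, for each $z$, the minimum over $p$ is attained in the ball $\|p\|_2\le R$. The analysis in \cite{source} assumes $\mu_1\ge L_g$ and $\mu_2\ge L_g$. These two assumptions turn out to play different roles.

\begin{theorem}\label{T:elect}
i) Let $\mu_2>L_g$, $0<\mu_1\le L_g$ and $\e\le L_g$. A global $\e$-solution of \eqref{E} can be found with probability at least $2/3$ using
$$\Big(\frac{2L_g^2}{\mu_1\e}\Big)^{O(L_g^2/\mu_1^2)}\,\frac{\mu_2+L_g}{\mu_2-L_g}\,\ln\Big(2+\frac{\mu_2R^2}\e\Big)$$
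evaluations of $g$ and $\nabla g$, for all $n$ and $m$.

ii) Let $0<\mu_2<L_g$. For every $\mu_1$, a method that finds an $\e$-solution with probability $2/3$ needs, in the worst case, at least
$\frac23\big((L_g-\mu_2)R^2/(384\e)\big)^{m/2}-1$ evaluations.
\end{theorem}

\begin{proof}
i) Let $p(z)$ minimize the strongly convex function $g(z,\cdot)+\frac{\mu_2}2\|\cdot\|_2^2$ over $\R^m_+$, and let $h(z)$ be the minimum value. Put $\gamma(z)=\nabla_zg(z,p(z))$ and $\ell_z(w)=h(z)+\la\gamma(z),w-z\ra$. We claim that
\begin{equation}\label{two}
|h(w)-\ell_z(w)|\le\tfrac{L_g}2\|w-z\|_1^2.
\end{equation}
The upper bound on $h(w)$ follows by taking $p=p(z)$. For the lower bound, smoothness of $g$ and the optimality condition at $p(z)$ give, for all $p\in\R^m_+$,
$$g(w,p)+\tfrac{\mu_2}2\|p\|_2^2\ge\ell_z(w)-\tfrac{L_g}2\|w-z\|_1^2+\tfrac{\mu_2-L_g}2\|p-p(z)\|_2^2.$$

Now let $\theta=\|z-z'\|_1$ and $w_i=(1-\theta/4)(z+z')/2+\theta e_i/4$. Each $w_i$ is within distance $\theta$ of both $z$ and $z'$, so \eqref{two} gives $|\ell_z(w_i)-\ell_{z'}(w_i)|\le L_g\theta^2$. Comparing two indices, we get $\osc(\gamma(z)-\gamma(z'))\le8L_g\theta$. Hence $h$ is $8L_g$-smooth, with $\nabla h=\gamma-\gamma_1\mathbf 1$.

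Apply Theorem~\ref{T:basic} with restarts to $h+\mu_1d$, with accuracy $\e/2$. A point $\tilde p$ with $\|\tilde p-p(z)\|_2\le4/\sqrt N$ gives a $\delta$-gradient $\nabla_zg(z,\tilde p)$ with $\delta=8L_g/\sqrt N$, as required. The projected gradient method started at $0$ reaches this distance, and an objective residual of $\e/2$, in
$O\big(\frac{\mu_2+L_g}{\mu_2-L_g}\ln(2+NR^2+\mu_2R^2/\e)\big)$
steps. The best of the pairs $(x_N,\tilde p)$ over all runs is an $\e$-solution with probability at least $2/3$. Multiplying the counts gives the bound.

ii) Let $\rho^2=24\e/(L_g-\mu_2)$. By comparing volumes, the set $\{p\in\R_+^m:\|p\|_2\le R\}$ contains $J\ge(R/(4\rho))^m$ points $v_j$ at mutual distances at least $2\rho$. The functions
$$g_j(z,p)=-\tfrac{\mu_2}2\|p\|_2^2-3\e\big(1-\|p-v_j\|_2^2/\rho^2\big)_+^2$$
have $L_g$-Lipschitz gradients. The proof of Lemma~\ref{L:wells} in Appendix~\ref{App:lower} shows that $2J/3-1$ calls are needed on this family. \qed
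\end{proof}

Since Theorem~\ref{T:basic} allows constraints, part (i) also holds when $z$ is restricted to a closed convex subset of $S_n$. An example is a scaled product of simplices, with one factor for each voter.

\appendix

\section{Analysis of Algorithm~\ref{A1} and Proof of Theorem~\ref{T:basic}}\label{App:basic}

We use the inequalities of Pinsker, Hoeffding and McDiarmid \cite{blm}. The last one concerns a function $Z$ of $k$ independent variables that changes by at most $b$ when one variable is changed. It states that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2kb^2/8}$ for all real $\lambda$, and hence $\Pr(Z-\E Z\ge u)\le e^{-2u^2/(kb^2)}$.

We also use the Pythagorean inequality \cite{csi}: if $x^+$ minimizes $\la G,x\ra+\mu d(x)$ over $Q$, then
\begin{equation}\label{pyth}
\la G,x-x^+\ra+\mu d(x)-\mu d(x^+)\ge\mu KL(x|x^+)\qquad(x\in Q),
\end{equation}
with equality when $Q=S_n$.

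For $x\in Q$ and $0<\theta\le1$, inequality \eqref{model} and convexity of $\psi$ give
$f_*\le f(x_*+\theta(x-x_*))\le f_*+\theta\psi(x,x_*)+2L\theta^2$.
Letting $\theta\to0$ shows that $x_*$ minimizes $\psi(\cdot,x_*)$ over $Q$. In particular, $x_*=T(x_*)$ when $Q=S_n$.

\begin{lemma}\label{L:emp}
Let $i_1,\dots,i_k$ be independent indices with arbitrary laws. Put $y=\frac1k\sum_je_{i_j}$, $\bar y=\E y$ and $\xi=\nabla g(y)-\E\nabla g(y)$, where $g$ is $L$-smooth. Then
\begin{itemize}
\item[a)] $|\E g(y)-g(\bar y)|\le2L/k$;
\item[b)] $\osc(\E\nabla g(y)-\nabla g(\bar y))\le12L/\sqrt k$;
\item[c)] $\E e^{\lambda\xi_i}\le e^{\lambda^2L^2/(2k)}$ for all $i$ and $\lambda$, and hence $\E\xi_i^2\le L^2/k$;
\item[d)] $|\E\la\nabla g(y),y-\bar y\ra|\le2L/k$.
\end{itemize}
\end{lemma}

\begin{proof}
a) This is the usual estimate for Bernstein approximation, cf.\ \cite{nes03,dhe}. The martingale $\E[y\mid i_1,\dots,i_j]$ stays in $S_n$, and its increments have $\ell_1$-norm at most $2/k$. By \eqref{model}, each of its $k$ steps changes the expectation of $g$ by at most $2L/k^2$.

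b) Put $b=\E\nabla g(y)-\nabla g(\bar y)$ and
$D_i=\E g((1-\theta)y+\theta e_i)-g((1-\theta)\bar y+\theta e_i)$.
Part (a), applied to the function $g((1-\theta)\cdot{}+\theta e_i)$, gives $|D_i|\le2L/k$. Expanding at $y$ and $\bar y$ by \eqref{model} gives $|D_i-D_j-\theta(b_i-b_j)|\le8L\theta^2$. So $\osc b\le4L/(k\theta)+8L\theta$, and we take $\theta=(2k)^{-1/2}$.

c) Changing one index changes $\nabla_ig(y)$ by at most $2L/k$. Apply McDiarmid's inequality.

d) Let $y'$ be obtained from $y$ by replacing $i_j$ with an independent copy $i_j'$. By symmetry,
$$\E\la\nabla g(y),e_{i_j}-\E e_{i_j}\ra=\tfrac12\E\la\nabla g(y)-\nabla g(y'),e_{i_j}-e_{i'_j}\ra.$$
This is at most $2L/k$ in absolute value. Average over $j$. \qed
\end{proof}

\begin{lemma}\label{L:step}
In Lemma~\ref{L:emp}, suppose that $\bar y=x_*$ and $\kappa\ge1$. Let $G$ be a $\delta$-gradient with $\delta\le L/\sqrt k$, and let $x$ minimize $\la G(y),\cdot\ra+\mu d$ over $Q$. Then
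$$\E KL(x_*|x)\le44\kappa^2/k,\qquad\E f(x)-f_*\le220\kappa^2L/k.$$
\end{lemma}

\begin{proof}
Let $\Lambda(v)=\la v,x_*\ra+\ln\la x_*,e^{-v}\ra$. This function is convex. Hoeffding's lemma gives $\Lambda(v)\le(\osc v)^2/8$, and the Gibbs variational principle gives $\la v,x_*-x\ra-KL(x|x_*)\le\Lambda(v)$.

Put $\eta=G(y)-\nabla g(x_*)$ and $B=\psi(x,x_*)$. Inequality \eqref{pyth} at the minimizers $x_*$ and $x$ reads
$$B\ge\mu KL(x|x_*),\qquad\la\eta,x_*-x\ra-B\ge\mu KL(x_*|x)\ge0.$$
Therefore
\begin{equation}\label{lam}
KL(x_*|x)\le\Lambda(\eta/\mu),\qquad B\le2\la\eta,x_*-x\ra-B\le\mu\Lambda(2\eta/\mu).
\end{equation}
By Lemma~\ref{L:emp}(b), $\eta=\xi+b$ with $\osc b\le13L/\sqrt k$. Convexity, Jensen's inequality and Lemma~\ref{L:emp}(c) give, for $a>0$,
$$\E\Lambda(a\eta/\mu)\le\tfrac12\E\Lambda(2a\xi/\mu)+\tfrac12\E\Lambda(2ab/\mu)\le\Big(1+\frac{169}4\Big)\frac{a^2\kappa^2}k\le\frac{44a^2\kappa^2}k.$$
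This proves the first claim. The second follows because $f(x)-f_*\le B+L\,KL(x_*|x)$, by \eqref{model} and Pinsker's inequality. \qed
\end{proof}

Let $\sR$ be a law under which the indices are independent, with $i_k\sim\nu_k$. The chain rule for relative entropy gives
\begin{equation}\label{chain}
KL(\sR|\sP)=\sum_{k=0}^{N-1}\E_\sR KL(\nu_{k+1}|x_k).
\end{equation}
This is the redundancy of Algorithm~\ref{A1} viewed as a sequential predictor, cf.\ \cite{cb}. For any event $A$, data processing gives $KL(\sR|\sP)\ge\sR(A)\ln(1/\sP(A))-\ln2$, that is,
\begin{equation}\label{change}
\sP(A)\ge\exp\big(-(KL(\sR|\sP)+\ln2)/\sR(A)\big).
\end{equation}

\begin{proof}[of Theorem~\ref{T:basic}]
Take $\nu_k=x_*$ for all $k$, and let $A$ be the event that $x_N$ is an $\e$-solution. Lemma~\ref{L:step} and Markov's inequality give $\sR(A)\ge1/2$. At $k=0$ we have $\osc\eta\le5L$, so by \eqref{lam} the first term of \eqref{chain} is at most $4\kappa^2$. Lemma~\ref{L:step} bounds the other terms, and $KL(\sR|\sP)\le48\kappa^2\ln(eN)$. Now apply \eqref{change}. \qed
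\end{proof}

\section{The Sharp Exponent: Proof of Theorem~\ref{T:sharp}}\label{App:sharp}

We first construct the laws $\nu_k$. Let
$$\mathcal B=\{x\in S_n:\ \tfrac56x_*\le x\le\tfrac76x_*\}.$$
Given $u_K,\dots,u_{N-1}\in\mathcal B$, set $\bar y_N=x_*$ and, for $k=N-1,\dots,K$,
\begin{equation}\label{back}
\bar y_k=\Big(1-\frac1k\Big)\bar y_{k+1}+\frac1ku_k,\qquad\nu_{k+1}=2\bar y_{k+1}-u_k.
\end{equation}
Set also $\nu_1=\dots=\nu_K=\bar y_K$. All $\bar y_k$ lie in $\mathcal B$, so all $\nu_k$ lie in $S_n$. Since $k\bar y_k+\nu_{k+1}=(k+1)\bar y_{k+1}$, the product law $\sR$ satisfies $\E_\sR y_k=\bar y_k$ for $K\le k\le N$.

Let $\bar G_k=\E_\sR\nabla g(y_k)$, and let $t_k\in S_n$ be proportional to $e^{-\bar G_k/\mu}$. The vectors $t_k$ depend continuously on $(u_K,\dots,u_{N-1})$. By Brouwer's theorem we can choose this tuple so that each $u_k$ is the Euclidean projection of $t_k$ onto $\mathcal B$. Fix such a choice and put $a_k=KL(\bar y_{k+1}|t_k)$.

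\begin{lemma}\label{L:energy}
Let $K\le l\le N$, and suppose that $u_k=t_k$ for $l\le k<N$. Then
$$\sum_{k=l}^{N-1}\frac{a_k}k\le\frac{6\kappa}l,\qquad\|\bar y_l-x_*\|_1\le12\sqrt{\kappa/l}.$$
\end{lemma}

\begin{proof}
Let $F_k=\E_\sR g(y_k)+\mu d(\bar y_k)-f_*$. Lemma~\ref{L:emp}(a) gives $F_N\le2L/N$. Since $f_*$ is the global minimum, it also gives $F_l\ge-2L/l$. By \eqref{model}, independence and Lemma~\ref{L:emp}(d),
\begin{align*}
\E_\sR\big[g(y_{k+1})-g(y_k)\big]&\ge\frac{\E_\sR\la\nabla g(y_k),\nu_{k+1}-y_k\ra}{k+1}-\frac{2L}{(k+1)^2}\\
&\ge\la\bar G_k,\bar y_{k+1}-\bar y_k\ra-\frac{4L}{k(k+1)}.
\end{align*}
The function $\la\bar G_k,\cdot\ra+\mu d$ equals $\mu KL(\cdot|t_k)$ up to a constant. For $k\ge l$, convexity and \eqref{back} give $KL(\bar y_k|t_k)\le(1-1/k)a_k$. Hence
$$F_{k+1}-F_k\ge\frac{\mu a_k}k-\frac{4L}{k(k+1)}.$$
Summing from $l$ to $N-1$ proves the first claim. It also holds with any larger index in place of $l$.

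By Pinsker's inequality, $\|\bar y_k-\bar y_{k+1}\|_1\le\sqrt{2a_k}/k$. For $j\ge l$, the Cauchy--Schwarz inequality and the first claim bound the sum of these terms over $j\le k<\min\{2j,N\}$ by $\sqrt{12\kappa/j}$. Sum over $j=l,2l,4l,\dots$ and use $\sqrt{12}\,(2+\sqrt2)<12$. \qed
\end{proof}

\begin{lemma}\label{L:inside}
We have $u_k=t_k$ for all $K\le k<N$.
\end{lemma}

\begin{proof}
We use downward induction. Suppose that the claim holds for all indices above $k$. Lemma~\ref{L:energy} with $l=k+1$ and \eqref{back} give
$\|\bar y_k-x_*\|_1\le12\sqrt{\kappa/k}+1/(3k)\le13\sqrt{\kappa/k}$.
By Lemma~\ref{L:emp}(b) and the choice of $K$,
$$\frac{\osc(\bar G_k-\nabla g(x_*))}\mu\le\frac{12\kappa+26\kappa^{3/2}}{\sqrt k}\le\frac{38}{250}<\ln\frac76.$$
Since $x_*=T(x_*)$, it follows that $t_k\in\mathcal B$. So $t_k$ equals its projection $u_k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{T:sharp}]
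We bound the terms of \eqref{chain}. For $k<K$ we have $\nu_{k+1}\le\frac76x_*$ and $x_k\ge e^{-4\kappa}x_*$, so each term is at most $5\kappa$.

Let $k\ge K$ and $\xi=\nabla g(y_k)-\bar G_k$. The vector $x_k$ is proportional to $t_k\odot e^{-\xi/\mu}$, and $\E_\sR\xi=0$. Jensen's inequality and Lemma~\ref{L:emp}(c) give
$$\E_\sR KL(\nu_{k+1}|x_k)=KL(\nu_{k+1}|t_k)+\E_\sR\ln\la t_k,e^{-\xi/\mu}\ra\le KL(\nu_{k+1}|t_k)+\frac{\kappa^2}{2k}.$$
For positive probability vectors $v,w$ one has
$$\sum_i\frac{(v_i-w_i)^2}{2\max\{v_i,w_i\}}\le KL(v|w)\le\sum_i\frac{(v_i-w_i)^2}{w_i}.$$
By Lemma~\ref{L:inside}, $\nu_{k+1}-t_k=2(\bar y_{k+1}-t_k)$ and $\bar y_{k+1}\le\frac75t_k$. Thus $KL(\nu_{k+1}|t_k)\le\frac{56}5a_k\le12a_k$.

Put $A_l=\sum_{k\ge l}a_k/k$. Lemma~\ref{L:energy} gives
$\sum_ka_k=KA_K+\sum_{l>K}A_l\le6\kappa\ln(eN)$. Altogether,
$$KL(\sR|\sP)\le5\kappa K+(\kappa^2/2+72\kappa)\ln(eN).$$
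Finally, $\E_\sR y_N=x_*$. By Lemma~\ref{L:step} and Markov's inequality, $x_N$ is an $\e$-solution with $\sR$-probability at least $1-\tau$. Now apply \eqref{change}. \qed
\end{proof}

\section{Analysis of Algorithm~\ref{A2} and Proof of Theorem~\ref{T:low}}\label{App:low}

Rescale so that $L=1$. Then $\mu=1/\kappa$ and $\kappa^{-3/2}\le\e\le1$. Note that
\begin{equation}\label{Ilow}
I\ge\kappa\min\{\kappa,1/\e\}\ln2\ge\kappa\ln2.
\end{equation}
So the number of oracle calls, which is $O(MN+\kappa^2)$, is $e^{O(I)}$. It remains to prove the accuracy claim.

For $q\in S_n$ and $G\in[-4,4]^n$ put $b=e^{-\kappa G}$, $Z=\la q,b\ra$, $X=X(q,G)$ and
$$\Psi(q,G)=f_q(X)=\bar g(X)-\la G,X\ra-\mu\ln Z.$$
Adding a constant to $G$ does not change $\Psi$. The derivatives of $X$ are
\begin{gather*}
D_qX[h]=\frac{h\odot b-X\la h,b\ra}Z,\qquad D_GX[v]=-\kappa(X\odot v-X\la X,v\ra),\\
D^2_qX[h,h']=-\frac{D_qX[h]\la h',b\ra+D_qX[h']\la h,b\ra}Z.
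\end{gather*}
The number $Z$ and all entries of $b$ lie in $[e^{-4\kappa},e^{4\kappa}]$. By the chain rule there is therefore a number $H=e^{O(\kappa)}$, $H\ge1$, such that $\Psi(\cdot,G)$ is $H$-smooth and $H$-Lipschitz in $\ell_1$, and
\begin{equation}\label{PsiG}
|\Psi(q,G)-\Psi(q,G')|\le H\sum_iq_i|G_i-G'_i|.
\end{equation}

\begin{lemma}\label{L:sub}
If $C_1$ is large enough, then with probability at least $0.9$ the inequality
$$|\Psi(\hat\pi,\nabla\bar g(w))-\Psi(\pi,\nabla\bar g(w))|\le\e$$
holds for $w=x_*$ and for all $w\in\hat S$.
\end{lemma}

\begin{proof}
Let $k=\lceil(52H/\e)^2\rceil=e^{O(\kappa)}$. Given $w\in\hat S$, let $y$ be the empirical distribution of $k$ independent draws from $w$. Put $a=\E\nabla_1\bar g(y)-\nabla_1\bar g(w)\in[-2,2]$. By Lemma~\ref{L:emp}(b,c),
$\E|\nabla_i\bar g(y)-\nabla_i\bar g(w)-a|\le13/\sqrt k$ for every $i$. So some realization of $y$ satisfies
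$$\sum_i(\pi_i+\hat\pi_i)\,|\nabla_i\bar g(y)-\nabla_i\bar g(w)-a|\le26/\sqrt k\le\e/(2H).$$
By \eqref{PsiG}, it suffices to prove the inequality with $\e/2$ at $x_*$ and at the $s^k$ points $y$ determined by $k$-tuples of positions in the sample.

Fix a tuple. Let $\hat\pi'$ be obtained from $\hat\pi$ by redrawing the indices at these positions. Then $\hat\pi'$ is independent of $y$, and $\|\hat\pi'-\hat\pi\|_1\le2k/s$. Condition on $y$ and put $G=\nabla\bar g(y)$. By Lemma~\ref{L:emp}(a), the mean of $\Psi(\hat\pi',G)$ is within $2H/s$ of $\Psi(\pi,G)$. By McDiarmid's inequality,
$$|\Psi(\hat\pi,G)-\Psi(\pi,G)|\le\frac{2H(k+1)}s+\frac\e4$$
except with probability $2\exp(-s\e^2/(32H^2))$. The same holds for the fixed vector $G=\nabla\bar g(x_*)$. For large $C_1$ the right-hand side is at most $\e/2$, and the $s^k+1$ failure probabilities sum to at most $0.1$. \qed
\end{proof}

\begin{lemma}\label{L:imp}
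If $C_1$ and $C_2$ are large enough, then, given $\hat\pi$, we have $f_{\hat\pi}(w_0)\le\min f_{\hat\pi}+\e$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $\hat x$ minimize $f_{\hat\pi}$. Under $\sR_{\hat x}$ consider
$$Y=\ln\frac{\sR_{\hat x}(\omega)}{\sP(\omega)}=\sum_{k=0}^{N-1}\ln\frac{\hat x_{i_{k+1}}}{(x_k)_{i_{k+1}}}.$$
The vector $\ln(\hat x/x_k)$ has oscillation and sup-norm at most $4\kappa$. Together with Lemma~\ref{L:step}, this bounds the mean of the $k$-th term by $\min\{4\kappa,44\kappa^2/k\}\le48\kappa^2/(k+\kappa)$. Hence
$\E Y\le96\kappa^2\ln(1+N/\kappa)=O(I)$.

Changing $i_j$ changes the term $k=j-1$ by at most $4\kappa$, and each term $k\ge j$ by at most $4\kappa/k$. By McDiarmid's inequality, with probability at least $1-1/N$,
$$Y-\E Y\le4\kappa(2+\ln N)\sqrt{N\ln N}=O(\kappa N^{2/3}).$$
Since $1\le1/\e\le\kappa^{3/2}$, we have $N^{2/3}=O(\min\{\kappa,1/\e\})$. By \eqref{Ilow} the deviation is $O(I)$. So $\sR_{\hat x}(Y>\ln W)\le1/N$ for large $C_2$.

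The mean of $\hat U(x)$ is
$$U(x)=\mu KL(x|\hat\pi)+2-\sum_\omega\min\{\sR_x(\omega),W\sP(\omega)\}\big(2-\bar g(y_N(\omega))\big).$$
Here $0\le2-\bar g\le4$, so the truncation can only increase $U$. Lemma~\ref{L:emp}(a) and the tail bound give
$$U(x)\ge f_{\hat\pi}(x)-2/N\quad(x\in\hat S),\qquad U(\hat x)\le f_{\hat\pi}(\hat x)+6/N.$$

Some $x\in\mathcal X$ satisfies $\|x-\hat x\|_\infty\le s^{-3}$. For this point $\|\sR_x-\sR_{\hat x}\|_1\le N/s^2$. The non-zero entries of $\hat\pi$ are at least $1/s$, so also $|KL(x|\hat\pi)-KL(\hat x|\hat\pi)|\le4s^{-2}\ln s$. Thus $U(x)\le U(\hat x)+\e/4$ for large $C_1$.

The summands in $\hat U$ lie in $[0,4W]$. By Hoeffding's inequality, $|\hat U-U|\le\e/8$ on all of $\mathcal X$, except with probability
$2(s^3+1)^s\exp(-s^2\e^2/512)$. This is at most $0.1$ for large $C_1$. Outside this event,
$f_{\hat\pi}(w_0)\le f_{\hat\pi}(\hat x)+8/N+\e/2\le f_{\hat\pi}(\hat x)+\e$. \qed
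\end{proof}

\begin{proof}[of Theorem~\ref{T:low}]
Assume the conclusions of Lemmas~\ref{L:sub} and~\ref{L:imp}. Apply \eqref{model} and \eqref{pyth} to $f_{\hat\pi}$, and use Pinsker's inequality. For $0\le\theta\le1$ this gives
$$f_{\hat\pi}(w_l+\theta(v_l-w_l))\le f_{\hat\pi}(w_l)-\theta(\mu-\theta)KL(w_l|v_l).$$
With $\theta=\mu/2$, each iteration of Step~4 lowers $f_{\hat\pi}$ by at least $KL(w_l|v_l)/(4\kappa^2)$. The total decrease is at most $\e$, so the selected $l$ has $KL(w_l|v_l)\le\e$. With $\theta=1$ we then get $f_{\hat\pi}(v_l)\le\min f_{\hat\pi}+2\e$. Since $T(w)=X(\pi,\nabla\bar g(w))$ and $T(x_*)=x_*$,
\begin{align*}
f_\pi(T(w_l))&=\Psi(\pi,\nabla\bar g(w_l))\le f_{\hat\pi}(v_l)+\e\le\min f_{\hat\pi}+3\e\\
&\le\Psi(\hat\pi,\nabla\bar g(x_*))+3\e\le f_\pi(x_*)+4\e.
\end{align*}
This is the claim. \qed
\end{proof}

\section{Proof of Theorem~\ref{T:lower}}\label{App:lower}

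Both parts use the classical argument of hiding a well \cite{ny}.

\begin{lemma}\label{L:wells}
Let $f_0=g_0+\mu d\ge0$ on $S_n$, where $g_0$ is $L_0$-smooth and $L_0<L$. Let $\Phi$ be a linear map with $\|\Phi e_i\|_2\le1$ for all $i$, and put $\rho^2=24\e/(L-L_0)$. Suppose that $v_1,\dots,v_J\in S_n$ satisfy $f_0(v_j)\le\e$ and $\|\Phi v_j-\Phi v_l\|_2\ge2\rho$ for $j\ne l$. Then $\cN\ge2J/3-1$.
\end{lemma}

\begin{proof}
Let $g_j(x)=g_0(x)-3\e(1-\|\Phi(x-v_j)\|_2^2/\rho^2)_+^2$. The function $(1-\|u\|_2^2)_+^2$ has an $8$-Lipschitz gradient, so $g_j$ is $L$-smooth. The sets $O_j=\{x:\|\Phi(x-v_j)\|_2<\rho\}$ are disjoint, and the oracles of $g_j$ and $g_0$ agree outside $O_j$. The minimum of $g_j+\mu d$ is at most $-2\e$, so all its $\e$-solutions lie in $O_j$.

Fix the random choices of a method that makes $N$ calls, and run it on $g_0$. Its queries and output meet at most $N+1$ of the sets $O_j$. For every other $j$, the run on $g_j$ is identical and fails. Averaging over $j$ and the random choices gives $(N+1)/J\ge2/3$. \qed
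\end{proof}

\subsection{Part (i): Minimizers That Break a Rotational Symmetry}

Put $t=L/\e$, $r=\lfloor2^{-26}\kappa\min\{\kappa,t\}\rfloor$ and $a^2=\kappa/(128r)$. For large $\kappa_0$ we have $r\ge\kappa$, and therefore
\begin{equation}\label{arange}
64/\sqrt r\le a^2\le1/128,\qquad a^2\ge1/\kappa.
\end{equation}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^r$, and let $k(u)=\min\{1,u_+/a^2\}$. For a probability density $\varphi$ with respect to $\sigma$ define
$$F(\varphi)=\mu\int\varphi\ln\varphi\,d\sigma-\frac L4\mathcal K(\varphi),\qquad\mathcal K(\varphi)=\E\,k(\la v,w\ra),$$
where $v$ and $w$ are independent with density $\varphi$. Let $F_*=\inf F\ge-L/4$.

\begin{lemma}\label{L:sphere}
There is a density $\varphi$ with $F(\varphi)\le F_*+\e/2$ whose mean has norm $\beta\ge2^{-6}\sqrt{\kappa/r}$.
\end{lemma}

\begin{proof}
If a density depends only on the first coordinate, then
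\begin{equation}\label{zonal}
\la v,w\ra=v_1w_1+\sqrt{(1-v_1^2)(1-w_1^2)}\;\zeta,
\end{equation}
where $\zeta$ is symmetric, independent of $(v_1,w_1)$, and $\E\zeta^2=1/(r-1)$.

Under $\sigma$, the coordinate $v_1$ has density at least $\frac12(1-u^2)^{(r-3)/2}$. Integrating over $[a,2a]$ and using \eqref{arange}, we obtain for large $\kappa_0$
$$\sigma(v_1\ge a)\ge\tfrac a2e^{-4a^2r}=\tfrac a2e^{-\kappa/32}\ge e^{-\kappa/16}.$$
By \eqref{zonal}, the uniform density on this cap has $\mathcal K\ge1/2$. Hence $F_*\le L/16-L/8=-L/16$.

Take $\varphi$ with $F(\varphi)\le F_*+\e/2\le-L/32$. The inequality of Baernstein and Taylor \cite{bt} states that, for bounded non-decreasing $k$, symmetric decreasing rearrangement about a pole does not decrease $\mathcal K$. Rearrangement preserves the entropy. So we may assume that $\varphi$ is a non-decreasing function of $v_1$. Its mean is then $\beta e_1$ with $\beta\ge0$.

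The entropy term is non-negative, so $\mathcal K(\varphi)\ge1/8$. Chebyshev's association inequality gives $\E_\varphi(-v_1)_+\le\E_\sigma(-v_1)_+\le1/(2\sqrt r)$, and thus $\E_\varphi|v_1|\le\beta+r^{-1/2}$. From $k(u)\le|u|/a^2$, \eqref{zonal} and \eqref{arange} we get
$$\frac{a^2}8\le(\beta+r^{-1/2})^2+(r-1)^{-1/2}\le2\beta^2+\frac4{\sqrt r}\le2\beta^2+\frac{a^2}{16}.$$
So $\beta^2\ge a^2/32=2^{-12}\kappa/r$. \qed
\end{proof}

Let $\rho^2=48\e/L$. The sphere of radius $\beta$ projects onto an $(r-1)$-dimensional ball of radius $\beta$. It therefore contains $J\ge(\beta/(3\rho))^{r-1}$ points at mutual distances at least $3\rho$. Let $\varphi_1,\dots,\varphi_J$ be rotations of $\varphi$ that have these points as their means. They all have the same value of $F$.

Partition the unit sphere into cells $A_1,\dots,A_n$ of positive measure and small diameter. For $x\in S_n$, let $\varphi_x$ be the density equal to $x_i/\sigma(A_i)$ on $A_i$. Put
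$$f_0(x)=F(\varphi_x)-F_*,\qquad\Phi x=\int v\,\varphi_x(v)\,d\sigma(v).$$
Then $f_0=g_0+\mu d\ge0$, where $g_0$ is a quadratic polynomial whose Hessian has entries in $[-L/2,0]$. So $g_0$ is $L/2$-smooth.

Let $v_j\in S_n$ be the vector of cell masses of $\varphi_j$. Averaging a density over the cells does not increase its entropy term. It changes $\mathcal K$ and the mean by amounts that tend to zero with the diameter of the cells. For a fine enough partition, Lemma~\ref{L:wells} therefore applies with $L_0=L/2$.

Finally, $(\beta/(3\rho))^2\ge2^{-21}\kappa t/r\ge16(1+t/\kappa)$. Hence, for an absolute constant $c'>0$,
$$\ln J\ge\frac{r-1}2\ln\big(16(1+t/\kappa)\big)\ge c'\kappa^2\ln(1+t/\kappa).$$
In the case $t\le\kappa$ the last step uses $\ln(1+t/\kappa)\le t/\kappa$. Since $t/\kappa=\mu/\e$ and $J\ge4^{r-1}$ is large, part (i) follows. \qed

\subsection{Part (ii): A Flat Disc of Minimizers}

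\begin{lemma}\label{L:flat}
Let $A$ be a positive semidefinite $n\times n$ matrix whose kernel contains an $r$-dimensional subspace $V\perp\mathbf 1$. Suppose that all entries of $A-n\,\mathrm{Id}$ are smaller than $\kappa$ in absolute value. Then $\cN\ge c(\mu/\e)^{r/2}-1$, where $c>0$ depends only on $A$ and $\kappa$.
\end{lemma}

\begin{proof}
Rescale so that $\mu=1$ and $L=\kappa$. Implicit constants in this proof depend on $A$. Let $u=\mathbf 1/n$ and $\varrho=\|x-u\|_2$, and put
$$D(x)=\sum_i\big(x_i\ln(nx_i)-x_i+\tfrac1n\big),\qquad q(x)=\tfrac12\la A(x-u),x-u\ra-D(x).$$
On $S_n$ we have $D=d+\ln n\ge0$. Near $u$ we have $q=O(\varrho^2)$, $\nabla q=O(\varrho)$ and $\nabla^2q=A-n\,\mathrm{Id}+O(\varrho)$.

Fix a smooth function $\chi_0:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For large $\lambda$ put $\chi(x)=\chi_0(\lambda^{-1}\ln(1/\varrho))$, with $\chi(u)=1$. Then $\chi$ vanishes for $\varrho\ge e^{-\lambda}$, and $\nabla\chi=O(1/(\lambda\varrho))$, $\nabla^2\chi=O(1/(\lambda\varrho^2))$. Hence
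$$\nabla^2(\chi q)=\chi\cdot(A-n\,\mathrm{Id})+O(1/\lambda).$$
So for large $\lambda$ the function $g_0=\chi q+\ln n$ is $L_0$-smooth with $L_0<\kappa$. On $S_n$,
$$g_0+d=\tfrac\chi2\la A(x-u),x-u\ra+(1-\chi)D\ge0.$$
This function vanishes on the disc $\{x\in u+V:\varrho\le e^{-2\lambda}\}\subset S_n$. The disc contains at least $(e^{-2\lambda}/(2\rho))^r$ points at mutual distances at least $2\rho$. Apply Lemma~\ref{L:wells} with $\Phi=\mathrm{Id}$. \qed
\end{proof}

For $\kappa>1$, the choice $n=2$ and $A=\mathbf 1\mathbf 1^T$ gives $r=1$.

Now let $p<\kappa-2$ be an odd prime. We use a variant of the Steiner frames of \cite{fmt}. Label the points of each of the $p(p+1)$ lines $\ell$ of the affine plane $\mathbb F_p^2$ by the elements of $\mathbb F_p$. For $b\in\mathbb F_p$, let $\phi_{\ell,b}\in\R^{p^2}$ vanish outside $\ell$ and equal the Legendre symbol $\big(\frac{a-b}p\big)$ at the point of $\ell$ labelled $a$. Let $\Gamma$ be the Gram matrix of these $n=p^2(p+1)$ vectors. Recall that
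$$\sum_a\Big(\frac ap\Big)=0,\qquad\sum_a\Big(\frac{a-b}p\Big)\Big(\frac{a-b'}p\Big)=\begin{cases}p-1,&b=b',\\-1,&b\ne b'.\end{cases}$$
Two distinct lines share at most one point. So $\Gamma_{ii}=p-1$, $|\Gamma_{ij}|\le1$ for $i\ne j$, and $\Gamma\mathbf 1=0$.

Each point lies on $p+1$ lines, and each pair of points lies on exactly one line. Therefore
$\sum_{\ell,b}\phi_{\ell,b}\phi_{\ell,b}^T=p^2\,\mathrm{Id}-\mathbf 1\mathbf 1^T$.
It follows that $\Gamma/p^2$ is the orthogonal projector onto a subspace $V\perp\mathbf 1$ of dimension $p^2-1$.

The matrix $A=(p+2)(p^2\,\mathrm{Id}-\Gamma)$ is positive semidefinite with kernel $V$. Its off-diagonal entries are at most $p+2<\kappa$ in absolute value, and
$$A_{ii}-n=(p+2)(p^2-p+1)-p^2(p+1)=2-p.$$
Lemma~\ref{L:flat} with $r=p^2-1$ completes the proof. \qed

\end{document}
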